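# When One Instance Certifies an Indexed Model: From Formulation Isomorphism to Model Isomorphism

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural evaluators for LLM-generated LP/MILP models compare a candidate with a reference on one instance, although both are meant to be reused at other sizes and with other data. We determine when this comparison is a proof. We consider models over unordered index sets with coefficients polynomial in the data, arity at most $d$ (indices per family) and width at most $s$ (roughly, the number of families). Suppose the test data are generic and every index set has at least $n_0(d)=\max\{7d+1,\,2d^2+d+2\}$ elements. Then isomorphism of the test instances implies isomorphism at **all sizes and all data**, for every such pair of models, if and only if the test size satisfies an explicit arithmetic condition. The condition says that the size does not fool a test that merely counts variables. With one index set, every size at least $\max\{(s+1)d,\,n_0(d)\}$ qualifies, and size $(s+1)d-1$ does not. Whenever the test succeeds, a single local renaming rule relates the models at every size. We also construct certifying instances, without an optimality claim, for models with quantifier-free conditions on Boolean data, such as sparse arc sets. The main tool is a rigidity theorem for two actions of a product of alternating groups inside one permutation group.

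## 1. Introduction

A benchmark for generated programs runs finitely many tests and reports a verdict on a program with infinitely many inputs. In general, no number of tests justifies that verdict. For a restricted language, one can hope for a theorem saying which tests do.

Optimization modeling is such a setting. A large language model (LLM) writes model code, which becomes a linear or mixed-integer linear program (LP/MILP) once index sets and data are supplied. Wang et al. (2026) evaluate this code by instantiating it and testing formulation isomorphism with a reference. They observe that their verdicts agree across five data configurations, but their guarantee concerns only the tested instance. Robbins et al. (2026) document reformulations that pass instance-level checks and fail elsewhere. They respond by searching for a formal proof for each pair of models.

Even an exact isomorphism test can mislead. One variable per ordered pair of distinct items and ten variables per item give the same instance when there are eleven items. Random data do not remove such accidents, because interchangeable objects, such as identical bins, carry no data. Moreover, an isomorphism between test instances need not respect indices, so it suggests no map at any other size.

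In this work, we show that beyond a small size, and with generic data, counting accidents are the only obstruction. A size that is safe for counting variables is safe for the entire formulation. The resulting test is small. For the standard bin-packing model, one random instance with 18 items and 15 bins settles equivalence with every candidate of arity two and effective width at most two. Appendix A discusses earlier work.

We make the following contributions.

- For unordered index sets of size at least $n_0(d)$ and generic data, we characterize the sizes at which one instance certifies all models of given arity and width (Theorem 3.4).
- For one index set, we obtain the threshold $(s+1)d$, which is optimal whenever it is at least $n_0(d)$. For several index sets, random sizes polynomial in $s$ suffice when $d$ and the number of sets are fixed (Corollary 3.5).
- We prove that an isomorphism between such test instances can be corrected to preserve the set of indices of every variable and constraint, apart from those involving two reserved indices per set (Theorem B.5).
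- We extend one-instance certification to models with quantifier-free guards on Boolean tables (Theorem 3.6).

## 2. Background and Problem Formulation

### 2.1. Background

We use the representation of Wang et al. (2026). An instance is a bipartite graph whose *nodes* are variables and constraints, with bounds counted as constraints. A variable is labeled by its cost and integrality type. A constraint is labeled by its right-hand side and sense. A constraint–variable pair is labeled by its matrix entry, possibly zero. Two instances are *isomorphic*, written $\sim$, if some bijection of nodes preserves all labels.

### 2.2. Problem Formulation

Fix $t$ *sorts*, such as items and bins. An *index set* is a finite disjoint union $U=U_1\sqcup\dots\sqcup U_t$. Its *size* is the vector $n=(|U_1|,\dots,|U_t|)$. To distinguish this vector from a cardinality, we also call it the *type* of $U$. All maps between index sets preserve sorts. For $n,k\in\mathbb N^t$, put $|k|=\sum_q k_q$ and $\binom nk=\prod_q\binom{n_q}{k_q}$.

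Fix also finitely many numerical *tables*, each with a list of sorts. A data configuration $\theta$ on $U$ assigns a real number to every entry, such as $\mathrm{cost}[i,j]$. Let $d\ge1$.

**Definition 2.1 (Expression).** An *expression over* an index set $Q$ is a real linear combination of sums $\sum_{j_1,\dots,j_e}\mu$ with $0\le e\le d$. Each $j_i$ ranges over one sort. The summand $\mu$ is a product of table entries with indices in $Q\cup\{j_1,\dots,j_e\}$, in which every $j_i$ occurs. On each $U\supseteq Q$, an expression evaluates to a polynomial in the table entries. We identify expressions that agree on every such $U$.

Thus constants, products of entries and totals such as $\sum_j\mathrm{demand}[j]$ are allowed.

**Definition 2.2 (Indexed Model).** A *model* $\mathcal M$ *of arity at most* $d$ has finitely many families of variables and of constraints. A family consists of an index set $P$ of at most $d$ positions and a group $H\le\mathrm{Sym}(P)$. Its nodes over $U$ are the classes $x=uH$ of injections $u:P\to U$. The *support* of $x$ is $\operatorname{supp}(x)=u(P)$.

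Integrality types and senses are constant on families. The numerical label of a node is an expression over its support. That of a constraint–variable pair is an expression over the union of the two supports. Labels commute with injections of index sets.

The *weight* of a family is $|\mathrm{Sym}(P)|/|H|$, the number of its nodes with a given support. The *width* of $\mathcal M$ is the total weight of its families.

A declaration with possibly equal indices is split according to the pattern of equalities. The group $H$ allows families indexed by unordered tuples. We write $\mathcal M[U]$ for the graph with polynomial labels and $\mathcal M(U,\theta)$ for the numerical instance.

**Definition 2.3 (Model Isomorphism).** Models $\mathcal M,\mathcal M'$ are *isomorphic* if $\mathcal M(U,\theta)\sim\mathcal M'(U,\theta)$ for all $U$ and $\theta$. A *uniform renaming* assigns an isomorphism $\mathcal M[U]\to\mathcal M'[U]$ to every $U$ with linearly ordered sorts. These maps must preserve supports and commute with order-preserving injections.

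A uniform renaming is determined by its values on sets of at most $d$ indices, and its existence implies model isomorphism. An example is the rule that sends $x_{ij}$ to $y_{\{i,j\}}$ if $i<j$ and to $z_{\{i,j\}}$ otherwise.

## 3. Methodology

### 3.1. Checkable Conditions on the Test Instance

**Definition 3.1 (Separating Data).** A configuration $\theta$ is *separating* if distinct polynomials among the labels of $\mathcal M[U]$ and $\mathcal M'[U]$ take distinct values at $\theta$.

Data drawn from any distribution with a density are separating almost surely. This is the meaning of "generic" above.

**Definition 3.2 (Effective Width).** Run Weisfeiler–Lehman (WL) color refinement on $\mathcal M(U,\theta)$. Link two families if they contain nodes of the same color. The *effective width* is the largest total weight of a connected class of families.

The effective width never exceeds the width.

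**Definition 3.3 (Resonance).** A size $n$ is *$(d,s)$-resonant* if
$$\sum_{|k|\le d}a_k\binom nk=\sum_{|k|\le d}b_k\binom nk$$
for two distinct vectors $a,b$ of nonnegative integers with $\sum_k a_k\le s$ and $\sum_k b_k\le s$.

The two sides are the node counts of models of width at most $s$.

### 3.2. Exact Condition for One-Instance Certification

Recall that $n_0(d)=\max\{7d+1,\,2d^2+d+2\}$. Its values for $d=1,2,3$ are $8,15,23$.

**Theorem 3.4.** *Let $d,s\ge1$ and let $U$ have size $n$.*

*(a) Suppose that every $n_q\ge n_0(d)$ and that $n$ is not $(d,s)$-resonant. Let $\mathcal M,\mathcal M'$ have arity at most $d$. Let $\theta$ be separating, and let both effective widths be at most $s$. If $\mathcal M(U,\theta)\sim\mathcal M'(U,\theta)$, then there is a uniform renaming from $\mathcal M$ to $\mathcal M'$. In particular, the models are isomorphic at all sizes and for all data.*

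*(b) If $n$ is $(d,s)$-resonant, there are two non-isomorphic data-free LP models, of arity at most $d$ and width at most $s$, whose instances on $U$ are isomorphic.*

**Corollary 3.5.**

*(a) For $t=1$, no size $n\ge(s+1)d$ is $(d,s)$-resonant, and $n=(s+1)d-1$ is resonant.*

*(b) Let $\kappa=\binom{t+d}{d}$. If the $n_q$ are independent and uniform on $L$ consecutive nonnegative integers, then $n$ is $(d,s)$-resonant with probability at most $d\binom{s+\kappa}{\kappa}^2/L$.*

*(c) Two models as in Definition 2.2 are isomorphic if and only if a uniform renaming relates them.*

The proof has two stages. First, the test isomorphism puts two actions of the index permutations on the same graph, one from each model. We show that an automorphism of the graph aligns their supports, apart from those meeting a small reserved set (Appendix B). The argument follows a chief series. Only alternating factors can hide a discrepancy, and any discrepancy there yields a resonance. Second, we compose shifted copies of the aligned isomorphism and their inverses to obtain a uniform renaming (Appendix C).

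### 3.3. Sparse Index Sets

Network models declare variables only for pairs in a given arc set. To cover them, fix finitely many Boolean tables of positive arity. An *index structure* is an index set together with values for these tables.

A *guarded model* extends Definition 2.2 in three ways:

- A family may be restricted by an $H$-invariant quantifier-free condition on its indices.
- Sums may be restricted by quantifier-free conditions.
- Labels need only commute with embeddings of index structures.

The conditions use equality and the Boolean tables. Width is defined as before.

The *blow-up* $\mathbb T[n]$ of an index structure $\mathbb T$ replaces each element $v$ by $n_v$ copies. A Boolean table holds on a tuple of copies exactly when it holds on the originals.

**Theorem 3.6.** *From the sorts, the Boolean tables and $d$, one can compute a finite index structure $\mathbb T$ with the following property. Let $n\in\mathbb N^{\mathbb T}$ have all entries at least $n_0(d)$ and not be $(d,s|\mathbb T|^d)$-resonant. Suppose two guarded models of arity at most $d$ and width at most $s$ have isomorphic instances on $\mathbb T[n]$ for separating numerical data. Then their instances are isomorphic on every index structure and for all numerical data.*

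For fixed sorts, Boolean tables and $d$, Corollary 3.5(b) gives such an instance of size polynomial in $s$. The structure $\mathbb T$ built in Appendix D is large, and we do not claim that it is practical.

## 4. Benchmark Construction and Scope

### 4.1. A Model-Level Evaluation Procedure

For two models as in Definition 2.2, Theorem 3.4 gives the following procedure.

1. Choose $s$, a non-resonant size with all entries at least $n_0(d)$, and separating data.
2. Test the two instances for isomorphism by any exact method. If they are not isomorphic, return this counterexample.
3. If both effective widths are at most $s$, certify the models. Otherwise increase $s$ and repeat.

The procedure ends once $s$ reaches the larger width, if not earlier. It does not require the symmetric decomposability condition of Wang et al. (2026), although their test can be used in step 2 when it applies. Some dependence on the candidate is unavoidable, since a candidate can hard-code the test size.

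**Example 4.1 (Bin Packing).** The standard model has assignment variables, bin variables, assignment constraints, capacity constraints and four families of bounds. Its arity is two. Color refinement separates these families, so its effective width is one. For 15 bins and 18 items, the numbers $\binom nk$ with $|k|\le2$ are
$$1,\ 15,\ 18,\ 105,\ 153,\ 270.$$
The 28 sums of at most two of them, with repetition allowed, are distinct. Hence this size is not $(2,2)$-resonant, as claimed in the introduction.

### 4.2. Limits of the Guarantee

**Ordered index sets.** Variable horizons with lags are excluded, and some exclusion is necessary. Compare the constraints $x_i+x_{i+1}\le1$ and $x_i+x_{i+p}\le1$, with indices taken modulo a horizon of at least three. The instances are isomorphic when the prime $p$ does not divide the horizon, but not at horizon $3p$. A large $p$ therefore defeats any fixed finite set of tests. Fixed horizons are covered by listing periods as separate families.

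**Coefficients and equivalence.** Cardinalities are not expressions. A cardinality may be supplied as an independent scalar table, in which case acceptance remains valid but rejection may be spurious. Families indexed by arbitrary subsets are not covered. As in Wang et al. (2026), equivalence means renaming and does not include general reformulation. We report no experiments.

## 5. Conclusion

For indexed models over unordered sets, tested with separating data at sizes of at least $n_0(d)$, one instance certifies every model of a given arity and width exactly when its size is non-resonant. A benchmark designer can check this condition in advance, and an instance-level verdict then becomes a statement about the reusable model. Open questions include the optimal value of $n_0(d)$ and small certifying instances for guarded models.

## A. Related Work

**Equivalence of Optimization Models.** ORGEval (Wang et al., 2026), EquivaMap (Zhai et al., 2025) and RPX (Bai et al., 2026) compare concrete instances. Li & Hai (2026) give sound tests that can refute a model but do not certify it. FLARE (Robbins et al., 2026) certifies a broader notion of reformulation for all data, using a proof search whose failure is inconclusive. Our notion is narrower, and within our language the test is conclusive in both directions.

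**Sequences of Finite Structures.** Goodall et al. (2014) show that homomorphism counts into graphs interpreted in simple one-parameter families are polynomial in the parameter. Combined with Lovász (1967), this implies that two such sequences are isomorphic either at all sizes or at finitely many. That argument does not locate the exceptional sizes. The classification of large finite structures with few types (Cherlin & Hrushovski, 2003) is the qualitative precedent for our rigidity theorem. Bojańczyk & Klin (2024) decide equivalence of injective interpretations between trees of bounded height. Keshvardoost et al. (2019) decide definable isomorphism of infinite structures over a pure set. We know of no earlier sharp cutoff or characterization of certifying sizes.

**Techniques.** Least supports and binomial counts are standard for sets with atoms and FI-sets (Keshvardoost et al., 2019; Ramos et al., 2018). Recovering a hidden alternating action from a primitive group is central to Babai (2016). Lemma C.2 adapts Moore's filling argument for simplicial groups (May, 1967, §17). Its quadratic bound parallels the integer tensors of Ciardo & Živný (2023).

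## B. Rigidity of Supports

Throughout this appendix, every $n_q\ge7d+1$. Let $\Sigma=\prod_q\mathrm{Alt}(U_q)$, and let $\Sigma_R$ be the pointwise stabilizer of $R\subseteq U$. We use four standard facts (Dixon & Mortimer, 1996).

- **(F1)** For $|R|\le2d$, the group $\Sigma_R$ is a product of simple alternating groups. It is perfect, generated by 3-cycles, and transitive on subsets of $U\setminus R$ of each type. In any action, its nontrivial orbits have more than $d$ points, and at least seven if $|R|\le d$.
- **(F2)** If $S\subseteq R$ and $|R|\le d$, the normal closure of $\Sigma_R$ in $\Sigma_S$ is $\Sigma_S$.
- **(F3)** If $|R\cup R'|\le3d$, then $\Sigma_R$ and $\Sigma_{R'}$ generate $\Sigma_{R\cap R'}$.
- **(F4)** If $|\Gamma|=m\ge7$, the subgroups of index $m$ in $\mathrm{Alt}(\Gamma)$ are the point stabilizers. Hence automorphisms of $\mathrm{Alt}(\Gamma)$ act canonically on $\Gamma$.

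We need one result that depends on the classification of finite simple groups.

**Theorem B.1** (Burness & Guralnick, 2022, Corollary 2 and Remark 2, for order three). *Suppose a finite primitive group contains an element of order three that fixes more than half of the points. Then the group lies between $\mathrm{Alt}(m)^r$ and $\mathrm{Sym}(m)\wr\mathrm{Sym}(r)$, acting on $r$-tuples of $\ell$-subsets of an $m$-set, where $1\le\ell<m/2$.*

### B.1. Supports and Profiles

Let $|S|\le d$. An *$S$-set* is a finite $\Sigma_S$-set in which every point $y$ is fixed by $\Sigma_{S\cup Q}$ for some $Q\subseteq U\setminus S$ with $|Q|\le d$. By (F3), there is a least such $Q$, denoted $\operatorname{supp}_S(y)$. We omit $S$ when it is empty.

Again by (F3), an $S$-set is an $S'$-set whenever $S\subseteq S'$ and $|S'|\le d$, and
$$\operatorname{supp}_{S'}(y)=\operatorname{supp}_S(y)\setminus S'.\tag{1}$$
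The nodes of a model form an $\emptyset$-set, with the supports of Definition 2.2.

For an $S$-set $Y$, let $c_k$ count the points whose support over $S$ is one specified set of type $k$. By (F1), the choice of that set is irrelevant. The *profile* $c(Y,S)$ is the multiset containing $c_k$ copies of each $k$. If $S$ has type $j$, then $|Y|=\sum_kc_k\binom{n-j}{k}$, so
$$|Y|\binom nj=\sum_kc_k\binom{j+k}{k}\binom n{j+k}.\tag{2}$$
Define $w(Y,S)=\sum_kc_k\binom{j+k}{k}$, and call $w(Y,\emptyset)$ the *width* of $Y$. Write $c\preceq c'$ if some injection of multisets sends each vector of $c$ to a componentwise larger or equal vector of $c'$. The quantity $w$ is monotone in both $\preceq$ and $j$.

Fix a set $E$ containing two elements of each sort. In an $\emptyset$-set, define the *marked support* $\operatorname{supp}^*(y)$ to be $\operatorname{supp}(y)$ if this avoids $E$, and the symbol $*$ otherwise.

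**Lemma B.2.** *Let $Y$ be a nonempty $S$-set.*

1. *Each 3-cycle in $\Sigma_S$ fixes more than half of $Y$.*
2. *Every quotient $Y'$ of $Y$ is an $S$-set with $c(Y',S)\preceq c(Y,S)$. The support of a point is contained in that of each preimage. For $S=\emptyset$, the marked supports on $Y$ determine those on $Y'$.*
3. *If $S\subseteq S'$ and $|S'|\le d$, then $c(Y,S)\preceq c(Y,S')$.*
4. *Let $B$ be a block of an invariant partition of $Y$, and suppose $S'=S\cup\operatorname{supp}_S(B)$ has at most $d$ elements. Then $c(B,S')\preceq c(Y,S)$. If $S=\emptyset$, also $w(B,S')\le w(Y,\emptyset)$.*

*Proof.* (1) By symmetry, a given element of $U_q\setminus S$ lies in the supports of at most a fraction $d/(n_q-d)$ of the points. A 3-cycle therefore moves at most a fraction $3d/(6d+1)<1/2$.

(2) The containment is immediate. For each orbit of $Y'$, choose one orbit of $Y$ above it. Fix sets $Q'\subseteq Q$ having the support types of these two orbits. Applying $\Sigma_{S\cup Q'}$ shows that every point of the lower orbit with support $Q'$ has a preimage in the upper orbit with support $Q$. This compares the profiles.

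Now let $S=\emptyset$. If $\operatorname{supp}(y')$ meets $E$, all preimages are marked $*$. Otherwise, translating a preimage gives two preimages whose supports avoid $E$ and intersect exactly in $\operatorname{supp}(y')$. So $\operatorname{supp}(y')$ is the intersection of the supports of the preimages not marked $*$.

(3) Count using supports disjoint from $S'$, and apply (1).

(4) For $y\in B$, the set $\operatorname{supp}_S(y)$ is the disjoint union of $S'\setminus S$ and $\operatorname{supp}_{S'}(y)$. This gives the first claim. For the second, let $S'$ have type $j$ and fix $R$ of type $j+k$. Each of the $\binom{j+k}{k}$ subsets of $R$ of type $j$ is the support of a translate of $B$. These translates are disjoint, and each contains $c_k(B,S')$ points with support $R$. Sum over $k$. ∎

### B.2. Normalized Transitive Groups

**Lemma B.3.** *Let $Y$ be an $S$-set and let $L\le\mathrm{Sym}(Y)$ be transitive and normalized by $\Sigma_S$. If $L$ is regular, or is centralized by $\Sigma_S$, then $\Sigma_S$ acts trivially on $Y$.*

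*Proof.* A 3-cycle $\tau$ has a fixed point $y$ and fixes every point of $C_L(\tau)y$. This settles the centralized case. If $L$ is regular, these are all its fixed points. Lemma B.2(1) then gives $|C_L(\tau)|>|L|/2$, so $C_L(\tau)=L$. ∎

**Lemma B.4.** *Let $Y$ be an $S$-set. Let $T\le\mathrm{Sym}(Y)$ be transitive, nonabelian simple, and normalized but not centralized by $\Sigma_S$. Then:*

1. *$T=\mathrm{Alt}(\Gamma)$ for some set $\Gamma$ with $|\Gamma|\ge7$.*
2. *$Y$ maps $T\Sigma_S$-equivariantly onto the set of $\ell$-subsets of $\Gamma$, for some $1\le\ell\le d$.*
3. *$\Gamma$ is an $S$-set with $c(\Gamma,S)\preceq c(Y,S)$.*

*Proof.* Take a primitive quotient $\Omega$ of $Y$ under $T\Sigma_S$, with $|\Omega|>1$. The group $T$ is transitive on $\Omega$, hence faithful. Some 3-cycle acts nontrivially on $T$, and therefore on $\Omega$. By Lemma B.2, Theorem B.1 applies.

Both $T$ and $\mathrm{Alt}(m)^r$ are transitive normal subgroups of the induced group. If they intersected trivially, they would commute, and so would be regular and isomorphic. This is impossible, because a simple nonabelian $\mathrm{Alt}(m)$ is not regular on $\ell$-subsets. Thus $T$ is a factor of $\mathrm{Alt}(m)^r$, and transitivity forces $r=1$. So $\Omega$ consists of the $\ell$-subsets of an $m$-set $\Gamma$. Since $\Sigma_S$ acts nontrivially on $\Gamma$, (F1) gives $m\ge7$.

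Suppose $\ell>d$. Some simple factor of $\Sigma_S$ acts faithfully on $\Gamma$. Choose disjoint 3-cycles $\tau_0,\dots,\tau_d$ in this factor. They generate an abelian group. For each $i$, choose an orbit of this group on which $\tau_i$ is nontrivial, and hence has no fixed point. Take one representative of each chosen orbit, and let $\gamma_i$ be the representative of the orbit chosen for $i$.

No point $\tau_i\gamma_i$ is a representative. Since $m-\ell>\ell>d$, some $\ell$-subset contains all the $\gamma_i$ and none of the $\tau_i\gamma_i$. Every $\tau_i$ moves this subset. But its support has at most $d$ elements and so misses one of the 3-cycles. This contradiction proves $\ell\le d$.

By (F1), the group $\Sigma_{S\cup\operatorname{supp}_S(\omega)}$ now fixes each $\omega\in\Omega$ pointwise. So $\Gamma$ is an $S$-set, and the support of $\omega$ is the union of the supports of its elements.

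Choose $\ell-1$ points from a nontrivial orbit in $\Gamma$. Their supports are nonempty. Let their union be $Q$, of type $l$. Fix $R$ of type $k$ outside $S\cup Q$. Adding a point with support $R$ to the chosen points gives an element of $\Omega$ with support $Q\cup R$, and different points give different elements. Thus $c_k(\Gamma,S)\le c_{k+l}(\Omega,S)$. Lemma B.2(2) finishes the proof. ∎

### B.3. The Rigidity Theorem

Two homomorphisms $\alpha,\beta:\Sigma\to G$ *match* on a $G$-set if both make it an $\emptyset$-set and they give the same marked supports.

**Theorem B.5.** *Suppose every $n_q\ge7d+1$ and $n$ is not $(d,s)$-resonant. Let $X$ be finite, let $G\le\mathrm{Sym}(X)\times\Sigma$, and let $N$ be the kernel of the projection $G\to\Sigma$. Let $\alpha,\beta:\Sigma\to G$ be homomorphic sections of this projection. Suppose that under each section, every $G$-orbit in $X$ is an $\emptyset$-set of width at most $s$. Then $\alpha$ and $g\beta g^{-1}$ match on $X$ for some $g\in N$.*

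*Proof.* We use induction on $|N|$. If $N=1$, then $\alpha=\beta$. Otherwise, choose a minimal normal subgroup $K$ of $G$ inside $N$. By Lemma B.2(2), the induction hypothesis applies to the image of $G$ in $\mathrm{Sym}(X/K)\times\Sigma$. After conjugating $\beta$, we may assume that the sections match on $X/K$.

Steps 1–3 concern either section, through which we let $\Sigma$ act. For $x\in X$, write $O=Kx$ and $S=\operatorname{supp}(O)$. Then $S\subseteq\operatorname{supp}(x)$.

**Step 1. If $S\subseteq R$, $|R|\le d$, and $\Sigma_R$ normalizes $K_x$, then $\Sigma_R$ fixes $x$.**

The set $\{y\in O:K_y=K_x\}$ is an $R$-set. The group $N_K(K_x)/K_x$ acts regularly on it and is normalized by $\Sigma_R$. Apply Lemma B.3.

If $K$ is abelian, then $K_x$ is the kernel of its action on $O$, so $\Sigma_S$ normalizes it. Hence $\operatorname{supp}(x)=\operatorname{supp}(O)$ under both sections, and we are done.

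We may therefore write $K=\prod_{i\in I}T_i$, with isomorphic nonabelian simple factors permuted by $G$. Let $I_O$ index the factors that act nontrivially on $O$. Such a factor is faithful on each of its orbits in $O$. Every $i$ belongs to some $I_O$.

**Step 2. The group $\Sigma_S$ normalizes $T_i$ for each $i\in I_O$.**

Otherwise, a 3-cycle $\tau\in\Sigma_S$ cyclically permutes three distinct factors, including $T_i$. It fixes more than half of $O$, and hence more than half of some $T_i$-orbit $Y$.

The set $\tau Y$ is an orbit of a normal subgroup of $K$, so $Y\cap\tau Y$ is a block for $T_i$ on $Y$. This block contains more than half of $Y$. Thus $Y=\tau Y$, and the three factors act transitively on $Y$ and commute pairwise. Commuting transitive groups are each other's full centralizers. The second and third factors therefore induce the same abelian group on $Y$, a contradiction.

Consequently, each pair $(O,i)$ with $i\in I_O$ has the same support as $O$. The sections match on the $G$-set of these pairs. By Lemma B.2(2), they match on its quotient $I$.

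**Step 3. The factors and their profiles.**

Fix $i\in I_O$ and put $Y=T_ix$. By Step 2, the $T_i$-orbits form a $\Sigma_S$-invariant partition of $O$. Let $S'=S\cup\operatorname{supp}_S(Y)$. This set lies in the support of every point of $Y$, so $|S'|\le d$.

Suppose the factors are not alternating of degree at least seven. By Lemma B.4, $\Sigma_{S'}$ centralizes $T_i$. By (F2), so does $\Sigma_S$. This holds for all $i\in I_O$, while the remaining factors lie in $K_x$. Hence $\Sigma_S$ normalizes $K_x$. Step 1 gives $\operatorname{supp}(x)=\operatorname{supp}(O)$ under both sections, and we are done.

We may thus assume $T_i=\mathrm{Alt}(\Gamma_i)$ with $|\Gamma_i|=m\ge7$. By (F4), $G$ acts on $W=\bigsqcup_i\Gamma_i$.

We claim that $\Gamma_i$ is an $S'$-set with $c(\Gamma_i,S')\preceq c(Y,S')$. If $\Sigma_{S'}$ does not centralize $T_i$, this is Lemma B.4. Otherwise, it acts trivially on $\Gamma_i$ and, by Lemma B.3, on $Y$. The claim then follows from $|Y|\ge m$.

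Every vector $k$ in $c(Y,S')$ satisfies $|k|\le d-|S'|$. The same therefore holds in $c(\Gamma_i,S')$, so $W$ is an $\emptyset$-set. Put $S_i=\operatorname{supp}(i)\subseteq S$. Lemma B.2(3,4) gives
$$c(\Gamma_i,S_i)\preceq c(\Gamma_i,S')\preceq c(Y,S')\preceq c(O,S).$$
Since $O$ is a block in a $G$-orbit of width at most $s$, we obtain
$$w(\Gamma_i,S_i)\le w(O,S)\le s.\tag{3}$$

**Step 4. After a conjugation by $K$, the sections match on $W$.**

If $i$ is marked $*$, then every point of $\Gamma_i$ is marked $*$ under both sections.

Otherwise, $S_i$ is the same for both sections. Let it have type $j$. Identity (2), applied to each section, gives two expansions of $m\binom nj$. Both use only vectors $j+k$ with $|j+k|\le d$. By (3), each has coefficient sum at most $s$. Since $n$ is not resonant, the two profiles of $\Gamma_i$ are equal. So some permutation of $\Gamma_i$ carries the marked supports of $\beta$ to those of $\alpha$.

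This permutation can be chosen even, because two points have the same marked support. Indeed, if all points have support $S_i$, this is clear. Otherwise, some support contains an element of a sort $q$ outside $S_i$. Translate it to contain just the first, or just the second, element of $E\cap U_q$. This gives two distinct points marked $*$.

The chosen even permutations together form an element of $K$. Conjugate $\beta$ by it. The actions on $X/K$ and $I$ are unchanged, and the sections now match on $W$.

**Step 5. The sections match on $X$.**

Suppose the $\alpha$-support $R$ of $x$ avoids $E$. Then $O$ has the same support $S\subseteq R$ under both sections. For $i\in I_O$, let $\Delta_i$ consist of the points of $\Gamma_i$ whose support is not contained in $R$. By Step 4, this set is the same for both sections. It is the set of points moved by $\Sigma_R$, so it is empty or has at least seven elements.

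We claim that $\mathrm{Alt}(\Delta_i)$ fixes $x$. Otherwise, its orbit through $x$ is a nontrivial $R$-set under $\alpha$, because $\alpha(\Sigma_R)$ fixes $x$ and normalizes $\mathrm{Alt}(\Delta_i)$. It does not centralize that group. Lemma B.4 and (F4) then send $x$ to a nonempty $\alpha(\Sigma_R)$-invariant subset of $\Delta_i$ with at most $d$ points. By (F1), this subset is fixed pointwise, contradicting the definition of $\Delta_i$.

Since $\Sigma_R$ is perfect, each element of $\beta(\Sigma_R)$ acts on $\Gamma_i$ as an element of $\mathrm{Alt}(\Delta_i)$. It therefore acts on $\prod_{i\in I_O}T_i$ as conjugation by an element of $K_x$. It also permutes the other factors, all of which lie in $K_x$. So $\beta(\Sigma_R)$ normalizes $K_x$.

By Step 1, the $\beta$-support of $x$ is contained in $R$. Exchanging the roles of $\alpha$ and $\beta$ shows that if either support avoids $E$, the two are equal. ∎

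## C. From One Isomorphism to All Sizes

### C.1. Proof Preparation for Theorem 3.4

**Lemma C.1.** *Let $U\supseteq Q$ have at least $d$ elements of each sort outside $Q$. Two expressions over $Q$ that agree on $U$ are equal.*

*Proof.* Every summation index occurs in its summand. So the coefficient of a monomial does not depend on the ambient index set, provided that set contains the indices of the monomial. The coefficient is unchanged by renaming indices outside $Q$. It vanishes if there are more than $d$ such indices. Every relevant monomial can therefore be renamed into $U$. ∎

Fix an index set $V$. Let $F(Q)$ be the free group on the injections $Q\to V$. For $a\in Q$, restriction defines a homomorphism $\partial_a:F(Q)\to F(Q-a)$, and these maps commute.

A *coherent system* assigns a word $w_Q\in F(Q)$ to each ordered index set with $|Q|\le2d$, subject to three conditions:

- The assignment respects order isomorphisms.
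- The word $w_\emptyset$ is the generator of $F(\emptyset)$.
- $\partial_aw_Q=w_{Q-a}$ for every $a\in Q$.

Every $w_Q$ then has exponent sum one.

**Lemma C.2.** *If $V$ has at least $d(2d+1)$ elements of each sort, a coherent system exists.*

*Proof.* Number the elements of each sort. By induction on $p=|Q|$, we construct $w_Q$ using only the first $p(p+1)/2$ of them. Write $Q=\{a_1,\dots,a_p\}$ and put $z_0=1$.

Suppose $\partial_{a_l}z_{i-1}=w_{Q-a_l}$ for all $l<i$. Define
$$e=(\partial_{a_i}z_{i-1})^{-1}\,w_{Q-a_i}.$$
For $l<i$, we have $\partial_{a_l}e=w_{Q-a_l-a_i}^{-1}w_{Q-a_l-a_i}=1$.

Let $v$ be element number $p(p-1)/2+i$ of the sort of $a_i$. It does not occur in $e$. Extend every injection in $e$ by $a_i\mapsto v$. The resulting word $\tilde e\in F(Q)$ satisfies
$$\partial_{a_i}\tilde e=e,\qquad \partial_{a_l}\tilde e=1\quad(l<i).\tag{4}$$
Then $z_i=z_{i-1}\tilde e$ has the required restrictions for all $l\le i$. Set $w_Q=z_p$. ∎

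**Lemma C.3.** *Suppose $V$ admits a coherent system. Let $h$ be a bijection between the nodes of $\mathcal M$ and $\mathcal M'$ over $V$ that preserves supports and preserves labels as expressions. Then a uniform renaming exists.*

*Proof.* Consider the disjoint union of the two node sets over $Q$. Let $A(Q)$ be the group of its permutations that preserve or exchange the two sides, preserve supports, and preserve labels as expressions.

An injection $u:Q\to V$ pulls $h$ back to a bijection $h_u$ over $Q$. Sending $u$ to the involution $h_u\cup h_u^{-1}$ defines a homomorphism $F(Q)\to A(Q)$. Since supports are preserved, elements of $A(Q)$ restrict to $A(Q-a)$, and this restriction corresponds to $\partial_a$.

The image of $w_Q$ exchanges the sides, because its exponent sum is odd. It thus gives a bijection $f_Q$ from the nodes of $\mathcal M$ to those of $\mathcal M'$. Coherence makes these bijections compatible with restriction.

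On an arbitrary ordered index set, define $f(x)=f_{\operatorname{supp}(x)}(x)$. This is a support-preserving bijection. On any two nodes $x,y$, it agrees with $f_Q$ for $Q=\operatorname{supp}(x)\cup\operatorname{supp}(y)$, where $|Q|\le2d$. So it preserves all labels. It commutes with order-preserving injections by construction. ∎

### C.2. Proof of Theorem 3.4

**(a)** Let $f$ be an isomorphism of the numerical instances. Since $\theta$ is separating, $f$ is also an isomorphism $\mathcal M[U]\to\mathcal M'[U]$.

Let $X$ be the node set of $\mathcal M[U]$. Let $\lambda(x,y)$ denote its labels, with node labels on the diagonal and zero for other pairs on the same side. The group $\Sigma$ acts on labels by renaming table entries. Put
$$G=\{(g,\sigma)\in\mathrm{Sym}(X)\times\Sigma:\ \lambda(gx,gy)=\sigma\lambda(x,y)\text{ for all }x,y\}.$$
The kernel $N$ is the automorphism group of $\mathcal M[U]$. Renaming indices in the two models gives sections
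$$\alpha(\sigma)=(\sigma_{\mathcal M},\sigma),\qquad \beta(\sigma)=(f^{-1}\sigma_{\mathcal M'}f,\sigma).$$
The $\alpha$-support of $x$ is $\operatorname{supp}(x)$, and its $\beta$-support is $\operatorname{supp}(fx)$.

We have $G=N\alpha(\Sigma)$. The group $N$ preserves the WL colors of the numerical instance, and $\alpha(\Sigma)$ preserves families. Each $G$-orbit therefore lies in one connected class of families and has $\alpha$-width at most $s$. The same argument in $\mathcal M'$ bounds its $\beta$-width.

Theorem B.5 supplies $g\in N$ such that $fg^{-1}$ preserves marked supports. This map restricts to a support-preserving bijection $h$ between the nodes over $V=U\setminus E$. It preserves label polynomials on $U$.

A label is an expression over at most $2d$ indices, and $n_q\ge3d$. By Lemma C.1, $h$ preserves labels as expressions. Finally, $|V_q|\ge d(2d+1)$, so Lemmas C.2 and C.3 give a uniform renaming.

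**(b)** Let $a,b$ witness the resonance. The first model has $a_k$ families of continuous, zero-cost variables indexed by unordered sets of type $k$, and no constraints. The second has $b_k$ such families. Their instances are isomorphic exactly when their variable counts agree. This happens at $n$. It fails at some size, because the polynomials $\binom xk$ are linearly independent. ∎

Adding bounds $0\le x\le1$ and the objective $-\sum x$ in (b) keeps the effective widths at most $s$. The two models then have different optimal values at some size.

### C.3. Proof of Corollary 3.5

**(a)** If $n\ge(s+1)d$ and $1\le k\le d$, then
$$\binom nk\Big/\binom n{k-1}=\frac{n-k+1}{k}>s.$$
So the highest differing term in Definition 3.3 cannot be offset by lower terms of total multiplicity at most $s$. For $n=(s+1)d-1$, we have $\binom nd=s\binom n{d-1}$.

**(b)** There are $\binom{s+\kappa}{\kappa}$ admissible coefficient vectors. Each pair of distinct vectors gives a nonzero polynomial of degree at most $d$. It vanishes with probability at most $d/L$ (Schwartz, 1980). Take a union bound.

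**(c)** By (b), arbitrarily large non-resonant sizes exist. Apply Theorem 3.4(a) at one of them, with $s$ the larger width. The converse is immediate. ∎

## D. Proof of Theorem 3.6

Now let $F(Q)$ be the free group on the *embeddings* of an index structure $Q$ into a structure $\mathbb T_0$. We build a finite $\mathbb T_0$ with a coherent system for all ordered structures having at most $2d$ elements. There are finitely many of these up to isomorphism.

Start with the empty structure and follow the induction of Lemma C.2. Only the construction of the lift (4) has to change.

**Lemma D.1.** *Let $a\in Q$, put $Q'=Q-a$, and let $J\subseteq Q'$. Suppose $e\in F(Q')$ satisfies $\partial_be=1$ for all $b\in J$. After effectively extending $\mathbb T_0$ by finitely many elements, there is $\tilde e\in F(Q)$ with $\partial_a\tilde e=e$ and $\partial_b\tilde e=1$ for all $b\in J$.*

*Proof.* For each $v\in\mathbb T_0$ and $b\in Q'$, add a copy $v^b$, as in a blow-up. For an embedding $u$ of $Q'$ into the old structure and $B\subseteq Q'$, let $u^B$ replace $u(b)$ by $u(b)^b$ for each $b\in B$. This is again an embedding.

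Consider the free group on symbols $[B]$, for $B\subseteq Q'$. The maps $\sigma_b:[B]\mapsto[B\cup\{b\}]$ define commuting idempotent endomorphisms. Start with $[\emptyset]$. For each $b$ in turn, split every current factor $D$ into the two factors $D\,\sigma_b(D)^{-1}$ and $\sigma_b(D)$. This gives an ordered product
$$[\emptyset]=\prod_{A\subseteq Q'}D_A,\tag{5}$$
where $A$ records the steps at which the first factor was taken. The word $D_A$ involves only symbols $[B]$ with $B\supseteq Q'\setminus A$. Moreover, $\sigma_b(D_A)=1$ for $b\in A$.

For each $A$ and each restriction $\rho=u|_A$, add an element $z_{A,\rho}$ of the sort of $a$. Assign *positions* in $Q$ as follows:

- $z_{A,\rho}$ has position $a$.
- For $b\in A$, both $\rho(b)$ and $\rho(b)^b$ have position $b$.
- For $b\in Q'\setminus A$, every $v^b$ of the sort of $b$ has position $b$.

This assignment is well defined because $\rho$ is injective. Let a Boolean table hold on a tuple containing $z_{A,\rho}$ exactly when all entries have positions and the table holds on those positions in $Q$. Tuples containing two different new elements $z$ are false, so the rules do not conflict.

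For $B\supseteq Q'\setminus A$, extending $u^B$ by $a\mapsto z_{A,u|_A}$ gives an embedding $\varphi_{A,B}(u)$ of $Q$. Extend $\varphi_{A,B}$ to words. Obtain $\tilde e$ from the product (5) by substituting $\varphi_{A,B}(e)$ for $[B]$ in each $D_A$.

Applying $\partial_a$ turns this into the substitution $[B]\mapsto e^B$, which does not depend on $A$. By (5), $\partial_a\tilde e=e$.

Now fix $b\in J$ and a factor $D_A$. If $b\in A$, then $\partial_b\varphi_{A,B}=\partial_b\varphi_{A,B\cup\{b\}}$. The factor therefore has the same image under $\partial_b$ as $\sigma_b(D_A)=1$. If $b\notin A$, then $\partial_b\varphi_{A,B}(u)$ depends only on $\partial_bu$. In that case $\partial_b\varphi_{A,B}(e)=1$ for every $B$. Hence $\partial_b\tilde e=1$. ∎

This constructs $\mathbb T_0$. Enlarge it to a finite structure $\mathbb T$ in which every extension by at most $d$ elements, of every substructure of $\mathbb T_0$ with at most $2d$ elements, occurs over that substructure.

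On blow-ups of $\mathbb T$, regard each element of $\mathbb T$ as a separate sort. The Boolean tables are determined by these new sorts. Equality conditions in sums can be removed by inclusion–exclusion. A guarded model thus becomes a model as in Definition 2.2, of arity at most $d$. Its width is at most $s|\mathbb T|^d$, since each original support type splits into at most $|\mathbb T|^d$ new types.

The proof of Theorem 3.4(a) now gives a bijection $h$ between the nodes over $\mathbb T[n]\setminus E$ that preserves supports and label polynomials on $\mathbb T[n]$. Fix a copy of $\mathbb T$ inside $\mathbb T[n]\setminus E$, and restrict $h$ to the nodes over its substructure $\mathbb T_0$.

For a guarded expression over $Q$, the coefficient of a monomial depends only on that monomial and the structure induced on $Q$ together with its indices. It vanishes if the monomial has more than $d$ indices outside $Q$. For $Q\subseteq\mathbb T_0$ with $|Q|\le2d$, every remaining configuration occurs in $\mathbb T$. The labels matched by $h$ therefore agree on every index structure containing $Q$.

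The proof of Lemma C.3 applies with embeddings in place of injections. It gives an isomorphism of the polynomially labeled graphs on every ordered index structure, and hence of the instances for all numerical data. ∎
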